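\documentclass[11pt,a4paper]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[breaklinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\claim}[1]{\par\medskip\noindent{\sc Claim #1:}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{One new agent can unfreeze the planar Hegselmann-Krause dynamics for nearly cubic time}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $g_k(n)$ be the maximum time taken by the $k$-dimensional Hegselmann-Krause dynamics to freeze again after one agent is added to a frozen configuration of $n$ agents. On the line, the new agent disturbs at most two clusters and $g_1(n)=\Theta(n)$. We show that in the plane one agent can set an arbitrarily large configuration in motion, even if the cluster sizes are bounded by an absolute constant. Allowing two large clusters, we prove that $g_2(n)=\Omega(n^3/\log^3 n)$. Up to the logarithmic factor, this matches the best published lower bound for the freezing time of arbitrary planar configurations.
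\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

The Hegselmann-Krause model \cite{HK}, or HK-model, describes a population whose members listen only to those with whom they already roughly agree. At each time $t=0,1,\dots$, agent $i$ holds an opinion $x_t(i)\in\R^k$. Two agents \emph{see} each other if the Euclidean distance between their opinions is at most one, and everybody updates simultaneously by the rule
\begin{equation}\label{eq:update}
x_{t+1}(i)=\frac{1}{|\mathcal N_t(i)|}\sum_{j\in\mathcal N_t(i)}x_t(j),
\qquad \mathcal N_t(i)=\{j:|x_t(j)-x_t(i)|\le 1\}.
\end{equation}
The agents holding a given opinion form a \emph{cluster}, and their number is its \emph{size}. A configuration is \emph{frozen} if no two clusters see each other.

Every finite configuration eventually freezes, and the worst-case freezing time $f_k(n)$ for $n$ agents has been studied at length. The bound $f_1(n)=O(n^3)$ is proved in \cite{BBCN,MT}, and Martinsson \cite{M} showed that $f_k(n)=O(n^4)$ for all $k$. In the other direction, a regular polygon gives $f_2(n)=\Omega(n^2)$ \cite{BBCN}. Wedin and Hegarty \cite{WH}, extending an example of Kurz \cite{Ku}, obtained $f_1(n)=\Omega(n^2)$ from a \emph{dumbbell}, in which two large clusters are joined by a long chain. Ye and Goel \cite{YG} recently refined the dumbbell to prove $f_1(n)=\Omega(n^3)$, which is also the best published lower bound in the plane.

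All of these slow configurations are connected from the start. In this paper we consider the opposite situation, in which the population has already settled down and just one more agent arrives.

\begin{definition}
Let $g_k(n)$ be the maximum freezing time of a configuration obtained by adding one agent, the \emph{newcomer}, to a frozen configuration of $n$ agents in $\R^k$.
\end{definition}

On the line, little can happen. The newcomer sees at most two clusters. All other clusters are at distance more than one from the interval spanned by the newcomer and those it sees, so they never move. While the newcomer sees two clusters which do not see each other, their distance $D\in(1,2]$ falls by at least $D/n$ per step. This situation therefore ends within $n$ steps, and one step later the system is frozen. Conversely, clusters of size $m=\lfloor n/2\rfloor$ at $\pm1$, with the newcomer at $0$, remain more than one apart for $\lfloor m\ln 2\rfloor$ steps. (The slowing effect of such a mediator is well known, see \cite{S}.) Hence
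\[
g_1(n)=\Theta(n).
\]

A footnote in \cite{WH} points out that, in the plane, an isolated agent need not remain isolated: agents at $(0,\pm\frac12)$ merge at the origin and then see an agent at $(1,0)$. If we regard one of the first two as a newcomer, it has moved somebody whom it could not see on arrival. How far can such a chain reaction go? One might expect it to die out quickly. Agents never leave the convex hull of those who have been disturbed, and each merger produces a larger cluster which is harder to move. Our first result shows that it need not die out.

\begin{theorem}\label{thm:avalanche}
There is an absolute constant $C$ for which there exist arbitrarily large frozen configurations in $\R^2$, with all clusters of size at most $C$, in which a suitably placed newcomer causes every agent to change opinion.
\end{theorem}

Our main result is that the recovery can take almost as long as the freezing of the configurations in \cite{YG}.

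\begin{theorem}\label{thm:main}
For every $k\ge2$ we have $g_k(n)=\Omega(n^3/\log^3n)$. This is achieved by planar frozen configurations in which all but two clusters have size bounded by an absolute constant.
\end{theorem}

The effect of an extra agent was considered by Blondel, Hendrickx and Tsitsiklis \cite{BHT}, who used it to define stability of equilibria on the line, and by Tay Stamoulas and Rathinam \cite{SR} for a multi-dimensional model in continuous time. They fix the equilibrium, let the weight of the new agent tend to zero, and ask whether its effect vanishes. Here the newcomer has the same weight as everybody else, and we ask for the worst case as $n$ grows. We know of no earlier superlinear lower bound on $g_k(n)$.

In Section \ref{sect:avalanche} we build frozen ``wires'' along which a disturbance can travel, change direction and branch. The essential component is a device in which two large clusters hand the disturbance over to a much smaller one, and are pulled out of its way in the same step. In Section \ref{sect:main} we use a tree of such wires to assemble a dumbbell. Left alone, a dumbbell lasts only for quadratic time, because its chain slackens as the ends creep inwards. From \cite{YG} we take the idea of compensating for this by shortening the chain locally, once every quadratically many steps. Their chain is shortened by built-in groups of agents which collapse one after another. Ours is uniform and has gaps close to one, so that it can be assembled from a frozen state, and it is shortened by picking up small frozen clusters which lie beside it. As in \cite{WH}, we control the chain by comparison with a random walk on a path.

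We end with some conventions. The dynamics depend only on the ratios of the cluster sizes, so we may measure these in any common unit, and we then call them \emph{weights}. Two clusters which see exactly the same agents merge in the next step, and in computing that step they can be replaced by their combined weight at their centre of mass. Unless otherwise stated, implied constants are absolute.

\section{Proof of Theorem \ref{thm:avalanche}}\label{sect:avalanche}

We first describe idealised wiring diagrams, and then show that they can be realised by agents. Put $\rho=0.9999$, so that
\begin{equation}\label{eq:rho}
\rho^2+0.01^2<1,\qquad \rho^2+0.02^2=1.0001^2 .
\end{equation}
By \emph{row $k$} we mean the horizontal line $y=k\rho$. A \emph{cell} is a set of marked points in a row. Up to translation, their $x$-coordinates are given by one of the lines of the following table.
\begin{center}
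\smallskip
\begin{tabular}{l|ccc}
type of cell & entries & sides & exits\\ \hline
\emph{shift} by $\lambda$ & $0$ & $\operatorname{sgn}\lambda$ & $\lambda$\\
\emph{fork} & $0$ & $\pm1$ & $\pm0.99$\\
\emph{reset} & $\pm0.96$ & $\pm1.96$ & $0$
\end{tabular}
\smallskip
\end{center}
Here $\lambda$ is a multiple of $10^{-5}$ with $0.1\le|\lambda|\le0.9$. A reset has one further marked point, its \emph{seed}, which lies $0.28$ below its exit and thus at distance one from both entries. The entry of a fork and the sides of a reset are called \emph{dumps}, since agents will be left behind there. The \emph{span} of a cell is the smallest interval containing the $x$-coordinates of its marked points.

A \emph{repeater} occupies four consecutive rows. Up to translation, it consists of a fork at $0$, then two shifts from $\pm0.98$ to $\pm1.8$, then two shifts from $\pm1.8$ to $\pm0.96$, and finally a reset with exit at $0$.

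\begin{definition}
A \emph{plan} consists of a single exit in row $0$, called the \emph{source}, together with finitely many cells in rows $1,\dots,k_0$, subject to the following conditions.
\begin{itemize}
\item[(P1)] For $k<k_0$, each exit in row $k$ \emph{feeds} one entry in row $k+1$, and each entry is fed by one exit. The exits $\pm0.99$ of a fork feed entries at $\pm0.98$, which belong to shifts directed away from the centre of the fork. Every other exit lies directly below the entry it feeds.
\item[(P2)] The spans of different cells in a row are at least $1.1$ apart.
\item[(P3)] Every reset is the last cell of a repeater, and a row containing a reset contains only resets.
\item[(P4)] For $k\ge1$ let $h(k)=k-k'$, where $k'<k$ is the last earlier row of resets, or $k'=0$ if there is none. Then $h(k)\le8$.
\end{itemize}
At time $2k$, we call the following points \emph{occupied}: the exits of row $k$, the dumps of rows up to and including $k$, and the entries, sides and seeds of all later rows. At time $2k+1$ the same points are occupied, except for the exits of row $k$.
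\end{definition}

\begin{lemma}\label{lem:plan}
Given $\delta>0$, the following holds for every sufficiently large multiple $K$ of $10^5$. Take any plan and any positive integer $m$. Assign an integer $\omega\in[1,10^6]$ to each shift in the last row, and put $\omega=1$ for all other cells. Then there is a frozen configuration, consisting of one cluster of size at most $10^6mK^9$ within $\delta$ of each entry, side and seed, such that if a cluster of size $m$ is placed at the source at time $0$, then:
\begin{itemize}
\item[(i)] at each time $t\le 2k_0$, every agent is within $\delta$ of an occupied point;
\item[(ii)] at time $2k$ there is one cluster, called a \emph{signal}, near each exit of row $k$, and for a shift its size is $\omega mK^{h(k)}$;
\item[(iii)] every agent placed in a cell of row $k$ has moved by time $2k$.
\end{itemize}
\end{lemma}

\begin{proof}
We begin with the geometry of the plan.

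\claim{1} \emph{Two simultaneously occupied points are at distance at least $1.0001$, unless they are
\begin{itemize}
\item[(a)] an exit and the entry it feeds, or the entry and an exit of one fork; or
\item[(b)] an entry and a side or seed of the same cell, at distance exactly one.
\end{itemize}
In case {\rm(a)} the distance is at most $0.99996$.}
\medskip

Within a cell this can be read off from the table, and for different cells of one row it follows from (P2). By (P2) and (P3), a seed is at horizontal distance at least $0.8$ from all marked points of the preceding row, and $0.8^2+(\rho-0.28)^2>1.15$. Seeds are far from all other rows but their own. By \eqref{eq:rho}, it remains to show that simultaneously occupied points in consecutive rows differ horizontally by at least $0.02$, except in case (a).

Every marked point of the upper row is within horizontal distance one of an entry of its cell, and that entry lies over the span of the cell feeding it. By (P2), the point is horizontally at least $0.1$ from all other cells of the lower row. So we need only compare the feeding cell with the entry it feeds and the sides and exits next to that entry. For the entry and sides, up to translation and reflection, the coordinates are as follows.
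\begin{center}
\smallskip
\begin{tabular}{l|c|c}
feeding cell & its marked points & entry fed; possible sides\\ \hline
shift & $0,\ \lambda,\ 1$ & $\lambda;\ \ \lambda\pm1$\\
fork & $0,\ \pm0.99,\ \pm1$ & $0.98;\ \ 1.98$\\
reset & $0,\ \pm0.96,\ \pm1.96$ & $0;\ \ \pm1$
\end{tabular}
\smallskip
\end{center}
The source is like the exit of a reset. In each case all differences are at least $0.02$, except between an exit and the entry it feeds. Finally, when the exits of the upper row are occupied, only dumps are occupied in the lower row, and those of the feeding cell are horizontally more than $0.9$ away. This proves Claim 1.

\medskip
We now place the agents. For a cell in row $k$ put $\mu=\omega mK^{h(k)}$, and choose the sizes according to the next table. The column ``entry'' gives the size of the cluster at an entry \emph{together with} the signal that will feed it.
\begin{center}
\smallskip
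\begin{tabular}{l|cccc}
 & entry & side & seed & outgoing signal\\ \hline
shift & $(1-|\lambda|)\mu$ & $|\lambda|\mu$ & & $\mu$\\
fork & $0.01\mu$ & $0.99\mu$ & & $0.99\mu$\\
reset & $\mu$ & $K\mu$ & $m$ & $m$
\end{tabular}
\smallskip
\end{center}
By the definition of $h$, the incoming signal always makes up a fraction $\Theta(1/K)$ of the amount in the column ``entry''. In particular all sizes are positive integers.

Let $\tau=K^{-1/2}$. The cluster for an entry $Z$ is placed exactly at $Z$. The cluster for a side $Z\pm(1,0)$ is placed at
\[
Z+(1+K^{-2})(\pm\cos\tau,\,-\sin\tau).
\]
The cluster for a seed is placed just below it, at distance $1+K^{-2}$ from both entries. By Claim 1 this configuration is frozen when $K$ is large.

We prove (i)--(iii) by induction on $k$. We include in the hypothesis that, at time $2k$, the agents at the exits and dumps of row $k$ deviate from these points by $O(1/K)$ horizontally and $O(\tau)$ vertically. Claim 1 then decides who sees whom, except for the pairs in (b).

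Consider the step from time $2k$ to $2k+1$, and an entry $Z$ of row $k+1$. If $Z$ is not fed by a fork, then its cluster and the signal see only each other. They merge at $Z+u$, where $u=(u_1,u_2)$ satisfies
\begin{equation}\label{eq:u}
|u|=O(1/K),\qquad u_2\le-c/K
\end{equation}
for an absolute constant $c>0$, and $u_1=O(K^{-2})$.

Suppose instead that $Z$ is fed by a fork, say by its right exit. The signal also sees the cluster at the centre of the fork, so the signal and the cluster at $Z$ move to two slightly different points $Z+u$. Both satisfy \eqref{eq:u}, and both have $u_1>0$. For the cluster at $Z$ this is because $0.99>0.98$. For the signal it is because
\[
0.99\,(0.99-0.98)+0.01\,(0-0.98)>0 .
\]
Meanwhile the cluster at the centre of the fork sees two signals of equal size and stays within $O(\tau)$ of the centre. After this step it is isolated.

In all cases, the squared distance from $Z+u$ to the cluster at an adjacent side is
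\[
1-2(\pm u_1\cos\tau-u_2\sin\tau)+O(K^{-2})\le 1-cK^{-3/2}+O(K^{-2})<1 .
\]
Likewise, in a reset, the squared distance to the cluster at the seed is at most $1-0.56c/K+O(K^{-2})<1$. So at time $2k+1$ all pairs of type (b) in row $k+1$ see each other, and the next step is as follows.

In a shift, all agents see one another and merge near the exit. In a fork, each side cluster sees the central cluster and moves close to $\pm0.99$, while the central cluster sees both and stays near $0$. In a reset, the seed cluster sees two much larger clusters of equal size at the entries, and moves close to their midpoint, which is the exit. In the same step each entry cluster is drawn to the adjacent side cluster, which is $K$ times larger. These two merge one step later and are then isolated.

The new deviations are $O(1/K+\tau^2)=O(1/K)$ horizontally and $O(\tau)$ vertically. The implied constants do not grow with $k$, because they depend on the past only through the bound $|u|=O(1/K)$, which follows from the ratios of the sizes alone. This completes the induction.
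\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:avalanche}]
Any number of repeaters, stacked directly above the source, form a plan. Apply Lemma \ref{lem:plan} with $m=1$ and a fixed $K$, and put the newcomer at the source.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sect:main}

We first describe the configuration that the wires are to assemble. Put
\[
a=1-10^{-5},\qquad e=(1,0),\qquad \nu=\tfrac15\bigl(-2,-\sqrt{21}\bigr)=(-0.4,\,-0.916\ldots),
\]
so that $|\nu|=1$. Let $N$ be a large integer, let $L$ be a multiple of $4$, and put
\[
\eps=N^{-4},\qquad M=N^3L,\qquad F=a\Bigl(1-\frac1{20M}\Bigr),\qquad B=\Bigl(FL+\frac Fa\Bigr)e .
\]
For $\alpha\in\R^2$, the dumbbell $\mathcal D(\alpha)$ consists of
\begin{itemize}
\item a \emph{bar} of clusters of weight $1$ at the points $Fie$, for $-L\le i\le L$;
\item two \emph{handles} of weight $a$ at $\pm B$;
\item two \emph{ends} of weight $M$ at $\pm(B+\alpha/M)$.
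\end{itemize}
Let $j_1>j_2>\dots>j_J$ be the multiples of $4$ in $[L/4,L/2]$, so that $J=L/16+O(1)$.

\begin{lemma}\label{lem:dumbbell}
Let $N$ be sufficiently large, and let $L$ be sufficiently large in terms of $N$. Suppose that $|\alpha_1-1|\le0.01$ and $|\alpha_2|\le10$. Then there are points $z_1,\dots,z_J$ with
\[
z_k=Fj_ke+\nu+O(\eps),\qquad |z_k-Fj_ke|>1,
\]
such that $\mathcal D(\alpha)$, together with clusters of weight $\eps$ at the points $\pm z_k$, takes at least $L^3$ steps to freeze.
\end{lemma}

\begin{proof}
We call the clusters of weight $\eps$ \emph{pebbles}. Everything is symmetric under $x\mapsto-x$, so we follow only the right half. Implied constants in this proof do not depend on $N$, and since $L$ is large we may absorb terms $O(1/L)$ into $O(\eps^2)$ or $O(\eps/N)$. We first define and analyse the evolution we want, and place the pebbles afterwards.

Let $X_0(t)=0,X_1(t),\dots,X_L(t)$ be the positions of the clusters of the bar, $X_{L+1}(t)$ that of the handle and $X_{L+2}(t)$ that of the end. Denote their weights by $m_i$. In each step, every $X_i$ with $i\ge1$ is replaced by the weighted mean of the $X_l$ with $|l-i|\le1$, with one exception. At certain times $t_1<\dots<t_J$ to be specified, we use instead, for $t=t_k$ and $j=j_k$, the rule
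\begin{equation}\label{eq:pickup}
X_j(t+1)=X_j(t)+\frac{X_{j-1}(t)-2X_j(t)+X_{j+1}(t)+\eps\nu}{(3+\eps)(1+\eps)}+\frac{\eps^2\nu}{(1+\eps)^2},
\end{equation}
and $m_j$ is raised from $1$ to $1+\eps$ from time $t+1$ onwards. If cluster $j$ alone sees a pebble at $X_j(t)+\nu$, then \eqref{eq:pickup} is the centre of mass of these two clusters after one step of \eqref{eq:update}.

For $0\le i\le L+1$, using the current weights, define
\[
r_i=\sum_{l=0}^{i-1}\frac1{m_lm_{l+1}},\qquad U_i=X_i-Fr_ie,\qquad \phi_i=\nu\cdot U_i ,
\]
and let $y_i$ be the second coordinate of $U_i$. Note that $U_i(0)=0$. Put $t_0=-1$ and $\sigma_1=0.8\eps/L$, and define recursively
\begin{equation}\label{eq:times}
t_k=\min\{t>t_{k-1}:\phi_{j_k}(t)>\sigma_kj_k\},\qquad \sigma_{k+1}=\phi_{j_k}(t_k)/j_k>\sigma_k .
\end{equation}
We shall see that all the $t_k$ are finite. The times $t_{k-1}<t\le t_k$ form \emph{phase $k$}.

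Within a phase the weights are constant. Let $P$ be the transition matrix of the random walk which moves from $i\in\{1,\dots,L\}$ to $l\in\{i-1,i,i+1\}$ with probability proportional to $m_l$. Then $(Pr)_i=r_i$, so within a phase
\begin{equation}\label{eq:heat}
U_i(t+1)=(PU(t))_i\qquad(1\le i\le L).
\end{equation}
Thus $U_i(t)$ is the expected value of $U$ along a walk started at $i$ and run backwards in time, and the maximum principle applies. Along the walk, $r$ is a martingale whose increments have variance $\Theta(1)$. By optional stopping, for a walk started at $i$ and stopped on reaching $p$ or $q$, where $p\le i\le q$,
\begin{equation}\label{eq:ruin}
\mathbb P(\text{it stops at }q)=\frac{r_i-r_p}{r_q-r_p},\qquad
\mathbb E(\text{duration})=O\bigl((i-p)(q-i)\bigr).
\end{equation}

\claim{2} \emph{We have $\phi_i(t)\le\sigma_ki$ whenever $i\le j_k$ and $t<t_k$. Moreover, $\phi_i(t_k+1)\le\sigma_{k+1}i$ for $i<j_k$.}
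\medskip

For $0<i<j_k$ and $t\le t_k$, the number $\phi_i(t+1)$ is the ordinary average of $\phi_{i-1}(t)$, $\phi_i(t)$ and $\phi_{i+1}(t)$. Hence a bound $\phi_i\le\sigma i$ for $i\le j_k$ at time $t$ gives the same bound for $i<j_k$ at time $t+1$. During phase $k$, the bound with $\sigma=\sigma_k$ holds at $i=j_k$ before time $t_k$, and that with $\sigma=\sigma_{k+1}$ holds there at time $t_k$, by \eqref{eq:times}. As $\phi(0)=0$, the $\sigma_k$ increase and the $j_k$ decrease, Claim 2 follows by induction on $t$.

\medskip
The delicate link is that between the bar and the handle. We have
\begin{equation}\label{eq:link}
X_{L+1}-X_L=\Bigl(1-\frac1{20M}\Bigr)e+W,\qquad\text{where } W=U_{L+1}-U_L ,
\end{equation}
and we want the coordinates of $W$ to satisfy
\begin{equation}\label{eq:tip}
|W_1|\le0.02/M,\qquad |W_2|\le11/M .
\end{equation}
Let $t^*$ be the first time at which \eqref{eq:tip} fails, or $t_J$ if that is earlier. In Claims 3 and 4, only times up to and including $t^*$ are considered.

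\claim{3} \emph{Let $\Delta(t)=X_{L+1}(t+1)-X_{L+1}(t)$. Then $\Delta(0)=(\alpha-e)/M+O(M^{-2})$, and $\Delta(t)=O(M^{-2})$ for $1\le t<t^*$. Moreover, for $s\le t$,}
\begin{equation}\label{eq:creep}
X_{L+1}(t)-X_{L+1}(s)=-\frac{a(t-s)}{M^2}\,e+O\Bigl(\frac1M+\frac{t-s}{M^3}\Bigr).
\end{equation}

Write $A=X_{L+2}$ and $D=X_{L+1}-A$. The update rule gives
\[
A(t+1)=A(t)+\frac{aD(t)}{M+a},\qquad D(t+1)=\frac{X_L(t)-A(t+1)}{M+a+1}.
\]
We have $D(0)=-\alpha/M$. If $t<t^*$ and $|D(t)|\le11/M$, then \eqref{eq:link} and \eqref{eq:tip} give $X_L(t)-A(t+1)=-e+O(1/M)$. By induction, $D(t)=-e/M+O(M^{-2})$ for $t\ge1$. So $A$ moves by $O(M^{-2})$ in the first step and by $-ae/M^2+O(M^{-3})$ in each later one. Claim 3 follows, since $X_{L+1}=A+D$.

\claim{4} \emph{We have $U_i(t)=O(\eps)$ for all $i\le L+1$. A phase which starts at time $s$ does not end before time $s+\eps M^2$, and does not continue beyond time $s+3\eps M^2$.}
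\medskip

During phase $k$ put $\psi_i=\phi_i-\sigma_kr_i$. Both $\psi$ and $y$ satisfy \eqref{eq:heat} and vanish at $i=0$. We show by induction on $k$ that, at the start $s=t_{k-1}+1$ of the phase, for all $i$,
\begin{equation}\label{eq:start}
-\eps\le\psi_i\le0,\qquad \psi_{L+1}\le-\frac\eps2,\qquad |y_i|\le\eps,\qquad \sigma_k\le\sigma_1+\frac{4(k-1)\eps}{L^2}.
\end{equation}
This holds for $k=1$. Assume that it holds for $k$, and that Claim 4 holds in the earlier phases. Note that $\sigma_k\le2\eps/L$. Write $j=j_k$ and consider times $t\le s+3\eps M^2$ in phase $k$. Then $t\le\eps M^2L$, so \eqref{eq:creep} gives
\begin{equation}\label{eq:boundary}
\psi_{L+1}(t)=\psi_{L+1}(s)+\frac{0.4a(t-s)}{M^2}+O(\eps/N),\qquad y_{L+1}(t)=O(\eps/N).
\end{equation}
By the maximum principle, $|\psi_i(t)|\le\eps$ and $|y_i(t)|\le\eps$, and hence $U_i(t)=O(\eps)$. For $t\le s+\eps M^2$ we also have $\psi_{L+1}(t)<0$. Thus $\psi_j(t)\le0$, and the phase does not end.

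Now let $t\ge s+\eps M^2=s+N^2L^2$, and run the walk backwards for $NL^2$ steps. By \eqref{eq:ruin} and Markov's inequality, it reaches $0$ or $L+1$ with probability $1-O(1/N)$. Since $NL^2/M^2=\eps/N$, the boundary values \eqref{eq:boundary} vary by $O(\eps/N)$ in this period. Therefore
\begin{equation}\label{eq:relaxed}
\psi_i(t)=\frac{r_i}{r_{L+1}}\,\psi_{L+1}(t)+O(\eps/N),\qquad y_i(t)=O(\eps/N).
\end{equation}
We have $r_j/r_{L+1}\ge1/5$. If the phase lasts until $t=s+3\eps M^2$, then $\psi_{L+1}(t)\ge0.1\eps$, so $\psi_j(t)>0$ and the phase ends there. This proves Claim 4 for phase $k$. It remains to verify \eqref{eq:start} for the next phase.

First we bound the overshoot in \eqref{eq:times}. For $s\le t<t_k$ we have $\psi_j(t)\le0$ and $\psi_{L+1}(t)\le\eps$. As $\psi(s)\le0$, the maximum principle gives
\[
\psi_i(t)\le\eps\,\frac{r_i-r_j}{r_{L+1}-r_j}\qquad(j\le i\le L+1).
\]
In particular $\psi_{j+1}(t)\le3\eps/L$, while $\psi_{j-1}(t)\le0$ by Claim 2. Hence $0<\psi_j(t_k)\le\eps/L$. This gives $\sigma_{k+1}-\sigma_k\le4\eps/L^2$, as required. Inserted in \eqref{eq:relaxed}, it also shows that $\psi_i(t_k)=O(\eps/N)$ for all $i$.

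Next consider the step from $t_k$ to $t_k+1$. The change of weight lowers $r_j$ by $\eps/(1+\eps)$, and lowers $r_i$ by twice this amount for $i>j$. The second difference in \eqref{eq:pickup} is $O(\eps)$, so that rule differs from the usual one by $\eps\nu/3+O(\eps^2)$. Compared with an ordinary step, $U_i$ therefore receives an extra term
\begin{equation}\label{eq:jump}
E_i=\begin{cases}0,& i<j,\\ a\eps e+\eps\nu/3+O(\eps^2),& i=j,\\ 2F\eps e/(1+\eps),& j<i\le L+1.\end{cases}
\end{equation}
Updating $\sigma$ and $r$ in the definition of $\psi$ changes it by only $O(1/L)$. So at the start of phase $k+1$ we have $\psi_i=\nu\cdot E_i+O(\eps/N)$. Up to this error, $\psi_i$ equals $0$ for $i<j$, equals $(\frac13-0.4a)\eps\approx-\eps/15$ for $i=j$, and equals $-0.8a\eps$ for $i>j$. For $i<j$, Claim 2 supplies the exact inequality $\psi_i\le0$. Finally, $|y_i|\le\eps/3+O(\eps/N)$. This proves \eqref{eq:start} for $k+1$, and with it Claim 4. In particular, $t^*$ is finite.

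\claim{5} \emph{The bounds \eqref{eq:tip} hold at time $t^*$. Hence $t^*=t_J$.}
\medskip

For $3L/4\le i\le L+1$ put $V_i=U_{L+1}-U_i$, so that $V_L=W$. The terms \eqref{eq:jump} cancel in this difference, and no weights change in this range. So for all $t<t^*$, regardless of the phase,
\[
V_i(t+1)=(PV(t))_i+\Delta(t)\qquad(3L/4<i\le L).
\]
Also $V(0)=0$ and $V_{L+1}=0$, and $V_{3L/4}=O(\eps)$ by Claim 4. By \eqref{eq:ruin}, a walk started at $L$ reaches $3L/4$ before $L+1$ with probability $O(1/L)$, and its expected duration is $O(L)$. Using Claim 3, we obtain for each coordinate $l=1,2$
\[
|W_l(t^*)|\le|\Delta_l(0)|+O\Bigl(\frac\eps L+\frac L{M^2}\Bigr)=\frac{|\alpha_l-e_l|+O(1/N)}{M}.
\]
This proves Claim 5.

\medskip
We now put $z_k=X_{j_k}(t_k)+\nu$ and check that, up to time $t_J$, the dynamics \eqref{eq:update} produce the evolution just described.

By Claim 4, consecutive clusters of the bar differ by $ae+O(\eps)$, so they see each other, and no other two of $X_0,\dots,X_L$ do. By \eqref{eq:link} and \eqref{eq:tip}, $|X_{L+1}-X_L|^2\le1-0.06/M+O(M^{-2})<1$, while the first coordinate of $X_{L+2}-X_L$ is at least $1+0.9/M$. So the handle sees just $X_L$ and the end, and the end sees just the handle.

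Up to time $t_k$, the pebble at $z_k$ is at horizontal distance at least $0.59$ and vertical distance at least $0.91$ from every $X_i$ with $i\ne j_k$, so it sees none of them. Nor does it see another pebble. Since $r_{j_k}=j_k$ up to time $t_k$, Claim 2 gives, for all $t<t_k$,
\[
|z_k-X_{j_k}(t)|\ge\nu\cdot\bigl(z_k-X_{j_k}(t)\bigr)=1+\phi_{j_k}(t_k)-\phi_{j_k}(t)>1 .
\]
Thus the pebble is isolated until time $t_k$, when it is at distance exactly one from $X_{j_k}$. At time $t_k+1$ the pebble and cluster $j_k$ both lie within $O(\eps)$ of $Fj_ke$. They see the same agents, and may be replaced by their centre of mass \eqref{eq:pickup}.

The configuration is therefore not frozen at time $t_J\ge J\eps M^2=JN^2L^2\ge L^3$. The stated properties of $z_k$ follow from Claim 4 and from the last display with $t=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to work in the plane. Fix a sufficiently small $\delta>0$ and a sufficiently large $N$, and then a multiple $K$ of $10^5N$ for which Lemma \ref{lem:plan} holds. These are absolute constants. Let $L=2^{q+1}-4$ with $q$ large. We construct a frozen configuration which a newcomer turns into that of Lemma \ref{lem:dumbbell}, together with some distant isolated clusters.

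For a multiple $d\ge3$ of $10^{-5}$, a \emph{split of width $d$} is the following mirror-symmetric piece of a plan. It starts with a fork at $0$. Each branch makes two outward shifts by $0.9$, reaching $\pm2.78$, and then alternates between repeaters and outward shifts, beginning and ending with a repeater, until its exit is at $\pm d$. A split has $O(d)$ cells and lies in the strip $|x|\le d+2$. It satisfies (P2), since a repeater extends only $1.98$ to either side.

\medskip\noindent\emph{The two trees.} Define a plan $\mathcal T$ with its source on the $y$-axis as follows.
\begin{enumerate}
\item Start with a shift by $\frac12-a$.
\item For $d=2^qa,\,2^{q-1}a,\dots,4a$ in turn, attach a split of width $d$ to every current exit.
\item Attach to every exit a fork, followed on each branch by two outward shifts by $a-0.49$. The $2^q$ exits are now at $ia+\frac12$, for $i=-L-3,\,-L+1,\dots,L+1$.
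\item Shift the leftmost exit by $2a-\frac54$, to $-(L+1)a-\frac34$, and all others by $\frac14$.
\item In the last row, shift the leftmost exit by $0.65$, the rightmost by $-0.85$, and all others by $-\frac34$. Give these cells $\omega=10^6$, $\omega=10^5a$ and $\omega=10^3$ respectively.
\end{enumerate}
The splits of width $d$ are centred $4d$ apart and the forks in (3) are centred $8a$ apart. In the last two rows the smallest gap between spans is $2a-\frac12$. So (P2) holds, and the other conditions are immediate. The plan lies in $|x|\le L+10$ and has $O(L)$ rows. Each value of $d$ contributes $O(L)$ cells, so there are $O(L\log L)$ in all.

Translate $\mathcal T$ vertically so that its last row is $y=-0.98$, and let $(0,-H)$ be its source. Populate it by Lemma \ref{lem:plan} with $m=2K^4$, and add the image of the resulting configuration under $x\mapsto-x$. We measure weights in the unit $w=10^5mK^5$. As $h=5$ in the last row, $\mathcal T$ produces final signals within $\delta$ of the following points:
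\begin{equation}\label{eq:signals}
\begin{array}{ll}
(ia,\,-0.98)\quad\text{for } |i|<L,\ i\equiv1 \bmod 4, & \text{of weight } 0.01,\\
((L+1)a-0.1,\,-0.98), & \text{of weight } a,\\
(-(L+1)a-0.1,\,-0.98), & \text{of weight } 10.
\end{array}
\end{equation}
If the two trees are started at the same time, then $-\mathcal T$ produces the exact negatives of these signals at the same moment.

\medskip\noindent\emph{Starting the trees.} Let $\mathcal S$ be the plan consisting of a split of width $H+3.6$, followed on each branch by $L$ repeaters and then four inward shifts by $0.9$. It has $O(L)$ cells. Rotate and translate it so that its source lies on the negative $x$-axis and its last exits are $(-\rho/2,\pm H)$. Populate it by Lemma \ref{lem:plan} with $m=1$ and all $\omega=1$. The newcomer will be placed at its source.

The two final signals of $\mathcal S$ have size $K^4$ and appear at the same time, at points $p_\pm$ say. Put a cluster of size $K^4$ at each of the points $2(0,\pm H)-p_\pm$, which are close to $(\rho/2,\pm H)$. The signals merge with these, producing clusters of size $2K^4$ exactly at the sources of the two trees.

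No other contact occurs here. The last cells of $\mathcal S$ have their sides at $(-\rho/2,\pm(H-0.1))$. Apart from these and the last exits, every marked point of $\mathcal S$ has $|y|\ge H+0.8$ or $x\le-3L$, whereas the cells of the trees have $|y|\le H-\rho$. The two added clusters lie $\rho$ beyond the last row of $\mathcal S$, so by \eqref{eq:rho} they see only the final signals. The entry and side in the first row of either tree have integer $x$-coordinates. So their squared distances to the added clusters, and to the last sides and exits of $\mathcal S$, exceed $0.49^2+0.89^2>1$.

\medskip\noindent\emph{The dumbbell.} For even $i$ with $|i|\le L$, put a cluster of weight $1$ at $Fie$. For odd $i$ with $|i|<L$, exactly one of the trees produces a final signal $s_i$ of weight $0.01$ near $(ia,\mp0.98)$. Put a cluster of weight $0.99$ at
\[
Fie+\frac{Fie-s_i}{99}\approx\Bigl(ia,\ \pm\frac{0.98}{99}\Bigr),
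\]
so that its centre of mass with the signal is exactly $Fie$. Here and below, $\approx$ allows an error $O(\delta+N^{-3})$; note that $|Fi-ai|\le L/M=N^{-3}$.

On the right there are two further signals: one of weight $a$ at a point $b\approx((L+1)a-0.1,\,-0.98)$, and one of weight $10$ at $b'\approx((L+1)a+0.1,\,0.98)$. Put clusters of weight $M-10$ at $\pm A_0$, where
\[
A_0=B+\frac{a(B-b)}{M-10}.
\]

The clusters just placed do not see one another. Along the bar this is because $a^2+(0.98/99)^2>1.00007$. At its end, the first coordinate of $A_0-FLe$ is at least $1-0.05/M+0.09/M>1$. Nor do they see anything before the final signals appear. Indeed, the entries and sides in the last rows of the trees are at horizontal distance at least $0.249$ and vertical distance at least $0.97$ from all of them, and $0.249^2+0.97^2>1$.

When the final signals appear, each of them sees just one other cluster, the one intended for it, at distance less than $0.995$. In the next step the signals $s_i$ merge with their partners, which completes the bar. The signal at $b$ sees only the cluster at $A_0$ and moves exactly to $B$, becoming the handle. The cluster at $A_0$ sees both $b$ and $b'$. It and the signal at $b'$ move respectively to
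\[
B+\frac{10(b'-B)}{M+a}\qquad\text{and}\qquad A_0+\frac{10(b'-A_0)}{M}.
\]
Both points are within $O(1/M)$ of $B$ and at least $0.9/M$ to the right of it. So these two clusters see only each other and the handle. They may be replaced by a cluster of weight $M$ at their centre of mass $B+\alpha/M$, where $\alpha=10(b'-B)+O(1/M)$ is within $0.01$ of $(1,\,9.8)$. By symmetry, we have assembled $\mathcal D(\alpha)$.

\medskip\noindent\emph{The pebbles.} Finally, include in the initial configuration the pebbles which Lemma \ref{lem:dumbbell} provides for this $\alpha$. We must check that they are isolated during the assembly. For $j=j_k$ we have $z_k\approx(ja,0)+\nu$. As $j$ is even, the cluster with index $j$ stays at $Fje$ throughout the assembly, and $|z_k-Fje|>1$. The other clusters near the $x$-axis are at horizontal distance at least $0.59$ and vertical distance at least $0.9$ from $z_k$. As $4$ divides $j$, the nearest marked points in the last row of $\mathcal T$ have $x$-coordinates $(j+1)a-\frac14$ and $(j-3)a+\frac34$, which are horizontally more than $1.1$ from $z_k$. All other rows of the trees are vertically more than $1.05$ away, and $\mathcal S$ is far away. The pebbles at $-z_k$ are covered by symmetry.

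\medskip
All the weights above correspond to integer sizes, since $10^5N$ divides $K$. We have thus built a frozen configuration of $O(L\log L)$ agents, in which all clusters except those at $\pm A_0$ have bounded size. After the newcomer arrives, it evolves into the configuration of Lemma \ref{lem:dumbbell} together with isolated clusters at the dumps. The last four rows of each tree contain no dumps, so every dump is at distance more than one from the convex hull of the dumbbell and the pebbles. The dumps therefore play no further part, and the system takes at least $L^3$ more steps to freeze.

Given a large $n$, choose the largest $q$ for which this construction uses at most $n$ agents, and put the remaining agents far away from it and from each other. Then $L=\Omega(n/\log n)$, and the theorem follows.
\end{proof}

\begin{remark}
By \eqref{eq:creep}, each of the two large clusters in this example travels a distance $\Omega(n/\log n)$. On the line, a newcomer cannot move anybody further than $2$.

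The logarithm in Theorem \ref{thm:main} comes only from the trees, which use on the order of $L\log L$ agents to reach all parts of the bar in the same step. Everything else uses $O(L)$ agents. We do not know whether $g_2(n)=\Omega(n^3)$, and we have no upper bound on $g_2(n)$ other than $f_2(n+1)$.

The constant $C$ that our proof gives in Theorem \ref{thm:avalanche} is enormous, and the positions are finely tuned. It would be interesting to know whether one can take $C=1$, that is, whether a planar population with distinct opinions, in which only two agents see each other, can be arbitrarily large and yet be set entirely in motion.
\end{remark}

\end{document}
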